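# Opportunistic scheduling in heavy traffic: the optimal cost up to a vanishing error

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a slotted server shared by several classes of users that arrive at random and leave once served. The departure probability of the user in service is determined by its channel state, which takes finitely many values and is redrawn independently for every user and slot. For this model, Ayesta, Erausquin, Jonckheere and Verloop proved that best-rate policies with myopic tie-breaking are maximum stable and optimal on the fluid scale. We treat the unscaled long-run average holding cost as the load $1-\varepsilon$ tends to one. The law of the i.i.d. arrival batches is assumed to converge, with its second moments, to a non-degenerate limit in which every class is present. (1) We prove that the optimal cost equals an explicit term of order $1/\varepsilon$, plus a constant, plus $o(1)$. The constant is given by two control problems that do not depend on $\varepsilon$. (2) We construct policies that are maximum stable and fluid optimal, and whose *additive* optimality gap tends to zero. If the arrival law is within $O(\varepsilon)$ of its limit in a weighted total variation distance, both errors are $O(\varepsilon\log^2(1/\varepsilon))$. (3) Two-class examples show that this order for the remainder in (1) cannot be improved. They also show that a vanishing gap can be out of reach for best-rate policies, and for stationary policies that do not depend on the load.

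## I. Introduction

A base station that sees many users can nearly always find one whose channel is in its best condition. When it sees only a few, it must often transmit at a lower rate, and capacity is lost. The choice of whom to serve therefore affects both the present holding cost and the future capacity of the system. In this paper we determine what this trade-off costs in heavy traffic.

Flow-level models of opportunistic scheduling were first analyzed under a separation of time scales, see [2]. Ayesta, Erausquin, Jonckheere and Verloop [1] dispensed with that assumption. They proved that every Best Rate (BR) policy is maximum stable. They also proved that BR policies with myopic tie-breaking (BRP policies), such as the Potential Improvement rule of [3], are asymptotically fluid optimal [1, Theorem VI.3]. As they point out, this gives no guarantee for the long-run average cost. The stability theorem was later extended to Markovian channels [4], and index policies were designed for such channels [5], [6] and for known job sizes [7]. In a related flow-level model with several access points, [8] obtains first-order heavy-traffic optimality of the total workload.

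Finer guarantees are known for other queueing models. Besides policies whose cost ratio to the optimum tends to one [9], [10], there are additive gaps of order $\log(1/\varepsilon)$ for processing networks and switches [11], [12], and bounded gaps for matching models [13], [14]. These results compare the system with a pooled or one-dimensional relaxation. In our model the usual relaxation lets every user be served at its best rate. It ignores the loss of capacity described above, which contributes to the constant term of the cost. We are not aware of an earlier determination of this term.

First, we prove for the model of [1], in the heavy-traffic regime specified in Section II, that the optimal cost over all non-anticipating policies is
$$J^*=\frac{\gamma\sigma^2}{2\varepsilon}+\gamma\beta+\eta+o(1).$$
Here $\gamma$ and $\sigma^2$ are explicit. The constant $\eta$ is the optimal cost of a *saturated problem*, in which only the classes with non-minimal $c\mu$ index appear. The constant $\beta$ comes from a *boundary problem* at load exactly one, in which the workload seen in lost slots is minimized. It does not depend on the holding costs.

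Second, we attain this cost with a policy that follows the boundary problem below a workload of order $\log(1/\varepsilon)$, and the saturated problem above it. The policy can be chosen so that it also has the two properties established in [1], maximum stability and fluid optimality.

Third, we bound the remainder by $O(\varepsilon\log^2(1/\varepsilon))$ when the arrival law is within $O(\varepsilon)$ of its limit, and we give an example where the remainder has exactly this order. In that example no load-independent stationary policy has a vanishing gap. In a variant, no BR policy has one.

The main step is to show that the relative value function of the boundary problem converges exponentially fast at infinity, although the system is critical and the arrivals have only two moments. We do this with a two-colour coupling, which is in the spirit of the branching decompositions of vacation queues [15]. The other tools are classical: work decomposition [16], stationary drift identities [9], and the vanishing discount method [17]. Logarithmic thresholds are familiar from [18], [11].

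Section II gives the model and Section III the policies. Section IV solves the two limit problems. Section V treats stability and stationary identities, and Section VI contains the main theorem. The examples are in Section VII. The two longer proofs are in the appendices.

## II. Model Description

There are $K$ classes, and $X_k(t)$ is the number of class-$k$ users at the start of slot $t$. In each slot a class-$k$ user is in channel state $n\in\{1,\dots,N_k\}$ with probability $q_{k,n}$, independently of everything else. The scheduler observes the channel states and serves at most one user. A class-$k$ user served in state $n$ leaves with probability $\mu_{k,n}$. A batch $A(t)\in\mathbb N^K$ of new users then joins. The batches are i.i.d. with law $\nu$, mean $\lambda$ and finite second moments. Their coordinates may be dependent.

We merge states with equal departure probabilities, so that $0\le\mu_{k,1}<\dots<\mu_{k,N_k}\le1$. We write $\mu_k=\mu_{k,N_k}$ and $q_k=q_{k,N_k}$, and assume both are positive. A user in state $N_k$ is called a *best user*. The workload and the load are
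$$W(x)=\sum_k\frac{x_k}{\mu_k},\qquad \rho=\mathbb E\,W(A)=1-\varepsilon .$$
We write $|x|$ for the $l_1$ norm and $e_k$ for the unit vectors. Note that $W(x)\ge|x|$. Fix $\kappa>0$ such that $1-q_k\le e^{-\kappa/\mu_k}$ for all $k$. Then
$$\mathbb P(\text{there is no best user in state }x)\le e^{-\kappa W(x)}.\tag{1}$$

*Performance criteria:* A policy may be randomized and may use the whole past. It is *stationary* if it uses only $X(t)$ and the current channel states.

**Definition 1.** *A stationary policy is stable if the empty state is reached in finite mean time from every state. It is maximum stable if it is stable whenever $\rho<1$, which is the maximum stability condition of [1, Theorem V.2].*

Given holding costs $c_k>0$, and with $X(0)=0$, let
$$J^f=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(c\cdot X^f(t)\big),\qquad J^*=\inf_fJ^f .$$
Put $\gamma=\min_kc_k\mu_k$, $d_k=c_k-\gamma/\mu_k\ge0$ and $H=\{k:d_k>0\}$. Then
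$$c\cdot x=\gamma W(x)+d\cdot x .\tag{2}$$
The set $H$ may be empty, and it never contains all classes. We write $x_H$ for the restriction of $x$ to $H$. Finally, let
$$\sigma^2=\mathbb E\,W(A)^2-2\rho^2+\sum_k\lambda_k/\mu_k^2 .$$

*Heavy-traffic regime:* We fix a reference arrival law $\bar\nu$ with load one, finite second moments, a positive arrival rate in every class, and $\bar\nu(0)>0$. A bar marks quantities computed under $\bar\nu$. The actual law $\nu$ has $\rho<1$, and its distance to $\bar\nu$ is
$$\delta=\sum_a(1+|a|^2)\,|\nu(a)-\bar\nu(a)| .$$
Unless stated otherwise, $C$ denotes a finite positive constant that depends only on $\bar\nu$, the channel parameters and the costs. Its value may change from line to line. For instance, $\varepsilon\le C\delta$.

**Remark 1 (The assumptions).** Since $W(a)\ge1$ for $a\ne0$, the condition $\bar\nu(0)>0$ excludes only the degenerate case $W(\bar A)\equiv1$. By Scheffé's lemma, $\delta\to0$ whenever $\nu$ converges weakly to $\bar\nu$ and the second moments converge. For independent Bernoulli or Poisson arrivals with $\lambda=(1-\varepsilon)\bar\lambda$, we have $\delta=O(\varepsilon)$.

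*Lost slots:* The following equivalent description of service will be used throughout. When a class-$k$ user in state $n$ is served, the slot is *useful for class $k$* with probability $\mu_{k,n}/\mu_k$. In a useful slot the user leaves with probability $\mu_k$. All other slots, including idle ones, are *lost* and produce no departure.

A decision rule in state $x$ determines the probability $v_k$ that the slot is useful for class $k$, and the probability $v_0=1-\sum_{k\ge1}v_k$ that it is lost. We call $v$ an *action*. The actions form a polytope $\mathcal V(x)$. The transition operator is $P_v=\sum_{k=0}^Kv_kP_k$, where
$$P_0g(x)=\mathbb E\,g(x+A),\qquad P_kg(x)=P_0g(x)-\mu_k\,\mathbb E\big[g(x+A)-g(x+A-e_k)\big].$$
For $k\ge1$, the operator $P_k$ is used only where $x_k\ge1$.

## III. Policies

We first recall the two classes of policies studied in [1].

**Definition 2 (BR and BRP policies).** *A BR policy serves a best user whenever there is one. A BRP policy chooses among the best users by the myopic rule, that is, by the largest value of $c_k\mu_k$.*

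By (1), every BR action satisfies $v_0\le e^{-\kappa W(x)}$.

Our policies use non-negative weights $\omega_k(x)$ and $\chi_k(x_H)$, defined in (8) and (11) below. The weights are computed under $\bar\nu$, so only the thresholds depend on the actual arrival law.

**Definition 3 (Two-Zone policies).** *Let $1\le L<\infty$ and $L\le R\le\infty$. In a state $x\neq0$, the policy $TZ(L,R)$ acts as follows.*

- *If $W(x)\le L$, it serves a user with the largest index $\mu_{k,n}\,\omega_k(x)$.*
- *If $W(x)>L$, it serves a best user if there is one, and an arbitrary user otherwise. When $W(x_H)\le R$, best users of the classes in $H$ have priority over the other best users and are ranked by $\mu_k\chi_k(x_H)$. When $W(x_H)>R$, the myopic rule is used.*

*Remaining ties are broken in a fixed order. We write $TZ(L)=TZ(L,\infty)$.*

The threshold $R$ serves only to secure fluid optimality.

## IV. Limit Problems

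In this section the arrival law is $\bar\nu$. We use the following standard result [19]. Consider a decision process with countably many states, finitely many actions per state and non-negative costs. Its optimal expected total cost satisfies Bellman's equation, and a stationary policy attaining the minimum in that equation is optimal. Discounting is covered by viewing it as killing. In our applications the actions are the vertices of a polytope.

### A. A two-colour coupling

Consider any arrival law with load at most one, and let $p=\mathbb P(A=0)$. For $\theta>0$, the function $G=e^{-\theta W}$ satisfies
$$P_kG\ge\big(1+\tfrac12p\theta^2\big)G\quad(k\ge1),\qquad P_0G\ge(1-\theta)G.\tag{3}$$
Indeed, let $\Delta$ be the increment of the workload. Then $e^{-\theta\Delta}\ge1-\theta\Delta+\frac12\theta^2(\Delta^-)^2$. In a useful slot, $\mathbb E\Delta\le0$ and $\mathbb E(\Delta^-)^2\ge p/\mu_k\ge p$. In a lost slot, $\mathbb E\Delta\le1$.

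We now show how a system with extra users can imitate a smaller system without losing more slots. Let $f$ be a policy for the initial state $y$, and start instead from $y+\xi$, with $\xi\in\mathbb N^K$. Colour the users of $y$ blue and those of $\xi$ red. In each slot do the following.

- If there is a red best user, serve one, chosen by a fixed class order. Colour the arrivals red. This is a *red slot*.
- Otherwise, apply $f$ to the blue users as if the red slots had never occurred. Colour the arrivals blue. This is a *blue slot*.

This is a non-anticipating policy, and no red slot is lost. The red population $U(t)$ is a Markov chain that is absorbed at $0$, say at time $T$. The colour of a slot depends only on the red channels, and all channels and arrivals are drawn afresh in each slot. Hence the blue population $Y(0),Y(1),\dots$, observed in the blue slots, is a copy of the system under $f$ started from $y$. It is independent of the red chain and of the colours of the slots.

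Let $S_n$ be the red workload in blue slot number $n\ge0$.

**Lemma IV.1.** *We have $T<\infty$ almost surely, and $\sum_{m\ge n}\mathbb E S_m\le Ce^{-n/C}$ for all $n\ge0$, uniformly in $\xi$. The same holds for the system that contains only the classes in $H$.*

**Proof:** Let $q=\min_kq_k$. Before time $T$, each slot is red with conditional probability at least $q$, and $U$ does not change in blue slots. Summing (3) over time and using $0\le G\le1$ gives
$$\mathbb E\sum_{t<T}e^{-\theta W(U(t))}\le\frac{2}{qp\theta^2}.\tag{4}$$
The process $W(U(t))$ is a non-negative supermartingale, so its paths are bounded. Thus (4) forces $T<\infty$.

Put $s_n=\sum_{m\ge n}\mathbb ES_m$. By (1), and by (4) with $\theta=\kappa/2$,
$$s_0\le\mathbb E\sum_{t<T}W(U(t))\,e^{-\kappa W(U(t))}\le C_1,$$
where $C_1$ does not depend on $\xi$. Either $S_n\ge1$, or $S_m=0$ for all $m\ge n$. The strong Markov property at the end of blue slot $n$ therefore yields
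$$s_{n+1}\le C_1\mathbb P(S_n>0)\le C_1\mathbb ES_n=C_1(s_n-s_{n+1}).$$
Hence $s_{n+1}\le s_nC_1/(1+C_1)$. $\square$

The time $T$ may have infinite mean. The lemma says that the blue system nevertheless makes only a few steps before the two systems coincide.

### B. The boundary problem

In the boundary problem, every lost slot is charged the current workload, and the aim is to minimize the average charge per lost slot. The next theorem solves its optimality equation. The proof is in Appendix A.

**Theorem IV.2.** *There exist $\beta\ge0$ and $\varphi:\mathbb N^K\to\mathbb R$ such that, for all $x$,*
$$\varphi(x)=\min_{v\in\mathcal V(x)}\big\{(W(x)-\beta)v_0+\bar P_v\varphi(x)\big\},\qquad|\varphi(x)|\le Ce^{-W(x)/C}.\tag{5}$$
*Moreover, $\beta$ and $\sup|\varphi|$ are bounded by a constant that depends only on $\bar\nu$ and $(\mu_k,q_k)_{k\le K}$.*

The *residual* of an action is
$$r(x,v)=(W(x)-\beta)v_0+\bar P_v\varphi(x)-\varphi(x)\ge0.\tag{6}$$
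To identify the actions with zero residual, let
$$F(x)=\tfrac12W(x)^2-(\beta+1)W(x)+\sum_k\frac{x_k}{2\mu_k^2},\qquad\Phi=F+\varphi .$$
We have $F(y)-F(y-e_k)=(W(y)-\beta-1)/\mu_k$ and $\bar P_0F-F=W-\beta+\bar\sigma^2/2$. It follows that $\bar P_vF-F=(W-\beta)v_0+\bar\sigma^2/2$, and so
$$r(x,v)=\bar P_v\Phi(x)-\Phi(x)-\bar\sigma^2/2 .\tag{7}$$
For $x_k\ge1$ we define
$$\omega_k(x)=\mathbb E\big[\Phi(x+\bar A)-\Phi(x+\bar A-e_k)\big].\tag{8}$$
Then $\bar P_v\Phi(x)$ equals $\bar P_0\Phi(x)$ minus the expected index $\mu_{k,n}\omega_k(x)$ of the user served, where idling has index zero.

**Lemma IV.3.** *The functions $g_k(x)=\Phi(x+e_k)-\Phi(x)$ are non-negative. Consequently $\omega_k\ge0$, and serving a user with the largest index has zero residual.*

**Proof:** We first prove a minimum principle.

*Suppose that $\liminf_{|x|\to\infty}g(x)\ge0$. Suppose also that for each $x$ there are a decision rule in $x$, with next state $X'$, and a $\{0,1\}$-valued variable $I$ such that $g(x)\ge\mathbb E[I\,g(X')]$. Then $g\ge0$.*

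If not, $g$ attains a negative minimum on a finite set. Take $x$ in that set with the largest workload. The inequality forces $X'$ to lie in the set almost surely, so $W(X')\le W(x)$. However, $\mathbb EW(X')\ge W(x)$ because the load is one, and $W(X')$ is not constant because $W(\bar A)$ is not. This is a contradiction.

Now tag one class-$k$ user in state $x+e_k$, and apply a rule with zero residual. Let $I$ indicate that the tagged user stays, and let $X'$ be the next state of the other users, including the arrivals. A scheduler in state $x$ can produce $X'$ by simulating the tagged user. By (7),
$$\Phi(x+e_k)+\bar\sigma^2/2=\mathbb E\,\Phi(X'+Ie_k),\qquad\Phi(x)+\bar\sigma^2/2\le\mathbb E\,\Phi(X').$$
Subtracting gives
$$g_k(x)\ge\mathbb E[I\,g_k(X')].\tag{9}$$
Since $g_k(x)\to\infty$ as $|x|\to\infty$, the minimum principle applies. $\square$

### C. The saturated problem

The saturated problem contains only the classes in $H$. Its state is $z\in\mathbb N^H$, and the cost per slot is $d\cdot z$. The scheduler may serve a best user or nobody. We denote its action set by $\mathcal V_H(z)$. Its load $\bar\rho_H$ is less than one. If $H$ is empty, we set $\eta=0$ and $h=0$.

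**Proposition IV.4.** *There exist $\eta\ge0$ and $h:\mathbb N^H\to\mathbb R$ such that, for all $z$ and all $k\in H$,*
$$\eta+h(z)=d\cdot z+\min_{v\in\mathcal V_H(z)}\bar P_vh(z),\qquad0\le h(z+e_k)-h(z)\le C(1+|z|).\tag{10}$$

**Proof:** Let $\tilde V$ be the optimal cost with discount factor $\alpha<1$ per slot. It is finite. It is non-decreasing, because a scheduler can simulate an extra user.

To bound $\tilde V(z+e_k)$, use the two-colour policy with $\xi=e_k$ and with $f$ optimal from $z$. Blue slot $n$ occurs no earlier than time $n$. Hence the cost of the blue users in the blue slots has mean at most $\tilde V(z)$. All other cost is incurred before time $T$.

Before time $T$, the drift of $W(U)$ is at most $-q(1-\bar\rho_H)$. The drift of $W(U)^2$ is at most $-2q(1-\bar\rho_H)W(U)+C$. The first bound gives $\mathbb E T\le CW(\xi)$ for any initial red state $\xi$. For $\xi=e_k$, the second then gives $\mathbb E\sum_{t<T}W(U(t))\le C$.

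The initial blue users cost at most $C|z|\,\mathbb ET$ before time $T$. The batch that arrives in blue slot $n$ is independent of the red chain, so its expected cost before time $T$ is at most $C\,\mathbb ES_n$. By Lemma IV.1 we conclude that
$$0\le\tilde V(z+e_k)-\tilde V(z)\le C(1+|z|),$$
uniformly in $\alpha$.

Consequently $(1-\alpha)\tilde V(0)=\alpha\,\mathbb E[\tilde V(\bar A_H)-\tilde V(0)]$ is bounded. Along a sequence $\alpha\uparrow1$ it converges to some $\eta$, while $\tilde V-\tilde V(0)$ converges pointwise to some $h$. Since $\bar A$ has finite second moments, dominated convergence in Bellman's equation gives (10). $\square$

For $k\in H$ and $z_k\ge1$ we define
$$\chi_k(z)=\mathbb E\big[h(z+\bar A_H)-h(z+\bar A_H-e_k)\big]\ge0.\tag{11}$$
The minimum in (10) is attained by serving a best user with the largest $\mu_k\chi_k(z)$.

## V. Stability Analysis

We return to an arrival law $\nu$ with $\rho<1$.

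**Definition 4.** *An equilibrium consists of actions $v(x)\in\mathcal V(x)$ and a probability law $\pi$ with finite mean that is invariant under these actions. Its cost is $J(\pi)=\mathbb E_\pi[c\cdot X]$.*

**Theorem V.1.** *Every Two-Zone policy and every stationary BR policy is maximum stable. Its cost $J^f$ equals the cost of its unique equilibrium.*

**Proof:** In this proof the constants may depend on $\nu$ and $L$, but not on $R$. By (1), $Wv_0$ is bounded. Therefore
$$P_vW^2-W^2\le2W(v_0-\varepsilon)+C\le-2\varepsilon W+C.$$
The right-hand side is at most $-\varepsilon(1+W)$ outside a finite set.

In a non-empty state, it has positive probability that all users are best users, that the one served leaves, and that nobody arrives. (Note that $\nu(0)\ge\varepsilon$.) So from the finite set the empty state is reached within a bounded number of slots with probability at least $1/C$. The expected number of visits to the finite set before the first time $T_0\ge1$ at which the system is empty is thus bounded. Summing the drift inequality gives
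$$\mathbb E_x\sum_{t<T_0}\big(1+W(X(t))\big)\le C(1+|x|^2).\tag{12}$$
The claims follow from the renewal-reward theorem. $\square$

The next lemma reduces lower bounds for general policies to lower bounds for equilibria.

**Lemma V.2.** *If $J^f<\infty$, there is an equilibrium with $J(\pi)\le J^f$. If $f$ is a BR policy, its actions can be taken to be BR actions. If $f$ is stationary, they can be taken to be those of $f$, with $\pi$ carried by the states reachable from $0$.*

**Proof:** Let $\pi_T$ be the average of the laws of $X(0),\dots,X(T-1)$. Let $v_T(x)$ be the mean action used in state $x$ during these slots. The laws $\pi_T$ have bounded means, and $\pi_TP_{v_T}$ is within $2/T$ of $\pi_T$ in $l_1$. Take a subsequence along which $\pi_T$ converges in $l_1$ and every $v_T(x)$ converges. The limit is invariant, and Fatou's lemma bounds its cost. The BR actions in a state form a closed convex set, so the remaining claims follow from the construction. $\square$

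In an equilibrium we have
$$\mathbb E_\pi[P_vg-g]=0\quad\text{whenever}\quad|g(x+e_k)-g(x)|\le C(1+|x|)\ \text{ for all }x,k.\tag{13}$$
Indeed, $g(X(1))-g(X(0))$ is then integrable for the stationary chain. It dominates in absolute value the increments of the truncations of $g$, and these have mean zero.

**Lemma V.3.** *In every equilibrium, $\mathbb E_\pi v_0=\varepsilon$ and*
$$J(\pi)=\frac{\gamma\sigma^2}{2\varepsilon}+\gamma B+Q,\qquad\text{where}\quad B=\frac{\mathbb E_\pi[Wv_0]}{\varepsilon},\quad Q=\mathbb E_\pi[d\cdot X].\tag{14}$$
*If $\delta\le\bar\nu(0)/2$, then for $0<\theta\le1$ and $\ell\ge1$,*
$$\mathbb E_\pi e^{-\theta W}\le C\varepsilon/\theta,\qquad\pi(W\le\ell)\le C\varepsilon\ell .\tag{15}$$

**Proof:** Taking $g=x_k$ in (13) gives $\mathbb E_\pi v_k=\lambda_k/\mu_k$, and hence $\mathbb E_\pi v_0=\varepsilon$. Next,
$$P_vW^2-W^2=2W(v_0-\varepsilon)+\mathbb EW(A)^2-2\rho(1-v_0)+\sum_{k\ge1}v_k/\mu_k .$$
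Taking expectations gives $\mathbb E_\pi W=\sigma^2/(2\varepsilon)+B$. Together with (2), this is (14).

For $G=e^{-\theta W}$, (3) and (13) give
$$\tfrac12p\theta^2\,\mathbb E_\pi[(1-v_0)G]\le\theta\,\mathbb E_\pi[v_0G]\le\theta\varepsilon .$$
Hence $\mathbb E_\pi G\le\varepsilon(1+2/(p\theta))$, where $p\ge\bar\nu(0)/2$. The second bound in (15) follows on taking $\theta=1/\ell$. $\square$

## VI. Asymptotic Optimality

We can now state the main result. Put
$$\Gamma=\frac{\gamma\sigma^2}{2\varepsilon}+\gamma\beta+\eta .$$

**Theorem VI.1.** *Let $\bar\nu$ be as in Section II. There are constants $C$ and $\delta_0>0$ such that the following holds for every arrival law with $\rho<1$ and $\delta\le\delta_0$.*

*(i) Every policy $f$ satisfies $J^f\ge\Gamma-C\delta$.*

*(ii) For every $L\ge1$, we have $J^{TZ(L)}\le\Gamma+C\big(\delta+\varepsilon L^2+e^{-L/C}\big)$.*

*In particular, for $L=C\log(1/\varepsilon)$ and as $\delta\to0$,*
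$$J^*=\frac{\gamma\sigma^2}{2\varepsilon}+\gamma\beta+\eta+O\Big(\delta+\varepsilon\log^2\frac1\varepsilon\Big),\qquad J^{TZ(L)}-J^*=O\Big(\delta+\varepsilon\log^2\frac1\varepsilon\Big).$$

**Proof:** We first express $B$ and $Q$ through residuals, for an arbitrary equilibrium.

The workload decreases by at most $\max_k1/\mu_k$ in one slot. So (5) gives $|P_v\varphi-\bar P_v\varphi|\le C\delta e^{-W/C}$. By (15), the expectation of this error is at most $C\delta\varepsilon$. Applying (13) to $\varphi$ and using (6), we obtain
$$B=\beta+\frac{\mathbb E_\pi r}{\varepsilon}+O(\delta).\tag{16}$$

Regard $h$ as a function of $x$ through $x_H$, and put
$$\tilde r(x,v)=d\cdot x+\bar P_vh(x)-h(x)-\eta .$$
By (10), a slot with batch $a$ changes $h$ by at most $C(1+|x_H|)(1+|a|^2)$. Hence $|P_vh-\bar P_vh|\le C\delta(1+d\cdot x)$, and (13) gives
$$Q=\eta+\mathbb E_\pi\tilde r+O\big(\delta(1+Q)\big).\tag{17}$$

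*Lower bound.* Take any decision rule, with action $v$. Modify it so that it idles unless it would have served a best user of a class in $H$. For the classes in $H$, the modified rule gives an action in $\mathcal V_H(x_H)$, the other users' channels acting as randomization.

Serving a user that is not a best user loses the slot with probability at least $1/C$. So the original rule serves such a user with probability at most $Cv_0$. Only on this event can the modification affect the next value of $x_H$. By (10),
$$\tilde r(x,v)\ge-C\big(1+W(x)\big)v_0,\qquad\text{and thus}\qquad\mathbb E_\pi\tilde r\ge-C\varepsilon(1+B).$$
Combining this with (16), (17), $r\ge0$ and $\varepsilon\le C\delta$ yields
$$\gamma B+Q\ge\gamma\beta+\eta-C\delta(1+B+Q).$$
If $\gamma B+Q\ge\gamma\beta+\eta$, then $J(\pi)\ge\Gamma$ by (14). Otherwise $B$ and $Q$ are bounded by a constant, and the last display gives $J(\pi)\ge\Gamma-C\delta$. Lemma V.2 now proves (i).

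*Upper bound.* Consider the equilibrium of $TZ(L)$. On $\{W\le L\}$ we have $r=0$, by Lemma IV.3. On $\{W>L\}$ the policy uses BR actions. There (1) and (5) give $r\le Ce^{-2\theta W}$ for a fixed $\theta\in(0,1]$. By (15), $\mathbb E_\pi r\le Ce^{-\theta L}\varepsilon$. Hence (16) gives
$$B\le\beta+C(e^{-\theta L}+\delta).\tag{18}$$

On $\{W>L\}$, the policy treats the best users of the classes in $H$ exactly as a minimizer in (10) does. Any other service can only decrease $h$. So $\tilde r\le0$ there. On $\{W\le L\}$ we have $\tilde r\le CL$, and this set has probability at most $C\varepsilon L$ by (15). Thus (17) gives
$$Q\le\eta+C\varepsilon L^2+C\delta(1+Q).$$
Since $Q$ is finite, it follows that $Q\le\eta+C(\varepsilon L^2+\delta)$ when $\delta_0$ is small. Together with (14), (18) and Theorem V.1, this proves (ii). $\square$

The proof works for any solutions of (5) and (10). The choice $c_k=1/\mu_k$ makes $H$ empty, so the theorem shows that $\beta$ is unique. It then shows that $\eta$ is unique as well.

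We next recover the optimality property of [1]. A policy is *asymptotically fluid optimal* if, from the initial state $nx$, the scaled cost $c\cdot X(\lfloor nt\rfloor)/n$ converges in probability, for each $t$, to the least cost at time $t$ in the fluid model. In that model class $k$ fills at rate $\lambda_k$, one unit of effort is available, and class $k$ drains at rate at most $\mu_k$ per unit of effort.

**Proposition VI.2.** *For finite $R$, the policy $TZ(L,R)$ is asymptotically fluid optimal. If $\rho<1$, then $J^{TZ(L,R)}\to J^{TZ(L)}$ as $R\to\infty$. Hence, after enlarging $C$, the bound in Theorem VI.1(ii) is attained by a policy that is also maximum stable and fluid optimal.*

**Proof:** Number the classes so that $\gamma_k=c_k\mu_k$ is non-increasing, and set $\gamma_{K+1}=0$. Let $W_j$ and $\rho_j$ be the workload and the load of classes $1,\dots,j$. Then
$$c\cdot x=\sum_j(\gamma_j-\gamma_{j+1})W_j(x).$$
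Fix $j$ with $\gamma_j>\gamma_{j+1}$. Then $j=K$ or $\{1,\dots,j\}\subseteq H$. In both cases, when $W_j>R$, the slot is useful for one of the first $j$ classes except with probability at most $e^{-\kappa W_j}$.

The change in $W_j$ over $s$ slots is the sum of $(\rho_j-1)s$, a martingale whose increments have bounded variance, and the number of slots not useful for these classes. By Doob's inequality, the martingale is $o(n)$ in probability, uniformly over $s\le nt$. With probability tending to one, the last term increases during this time only when $W_j\le\sqrt n$. Considering its last increase, we find that
$$W_j(X(\lfloor nt\rfloor))/n\to\big(W_j(x)+(\rho_j-1)t\big)^+$$
in probability. No fluid trajectory has a smaller value of $W_j$. This proves fluid optimality.

For the second claim, fix $\nu$ and $L$ and start from $0$. The two policies agree until the first time $\tau$ at which $W(X_H)>R$. Let $\Sigma$ be the sum in (12) under $TZ(L)$. At most one user leaves per slot, so $\Sigma\ge|X(\tau)|^2/2$ on $\{\tau<T_0\}$. By (12), the mean cycle lengths and mean cycle costs of the two policies therefore differ by at most a constant times $\mathbb E[\Sigma;\tau<T_0]$. This tends to zero as $R\to\infty$. $\square$

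**Remark 2 (BRP policies).** A stationary BRP policy has $B\le C$, by (1) and (15). For small $\delta$, the drift of $W(x_H)^2$ is at most $-W(x_H)/C+C$, so $Q\le C$ by (13). The additive gap of such a policy is therefore bounded. Section VII shows that it need not vanish.

**Remark 3 (Calculation of $\beta$).** The constant $\beta$ is approximated exponentially well by finite linear programs. Take variables $m(x,v)\ge0$, for $|x|\le n$ and $v$ a vertex of $\mathcal V(x)$. Impose the balance equations of $\bar P$ at the states with $|x|<n$, together with $\sum mv_0=1$ and $\sum m\le n^2$. For large $n$, the minimum of $\sum mWv_0$ is within $Ce^{-n/C}$ of $\beta$.

Indeed, testing the balance equations with $\varphi\mathbf 1_{\{|x|<n\}}$ gives
$$\sum mWv_0=\beta+\sum mr+O(n^2e^{-n/C}).$$
It remains to find a feasible $m$ with $\sum mr=0$. Take $L\ge\max_{|x|\le n}W(x)$, and take a limit point as $\delta\to0$ of $\pi/\varepsilon$ under $TZ(L)$, restricted to $|x|\le n$. It satisfies the balance equations and uses only actions with $r=0$. By (15) its mass is at most $Cn$, and by (18) it has $\sum mv_0\ge1-C/n$. After normalization it is feasible.

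## VII. Two-Class Examples

Let $K=2$ and $c=(2,1)$. The arrivals are independent Bernoulli variables with $\lambda_1=\frac12$ and $\lambda_2=\frac12-\varepsilon$. Thus $\delta=O(\varepsilon)$. A class-1 user always has departure probability $1$. A class-2 user has departure probability $0$, $1-\zeta$ or $1$, with probabilities $\frac12$, $\frac14$ and $\frac14$. Here $0\le\zeta<1$, and for $\zeta=0$ the last two states are merged.

The myopic rule serves class 1 first. The boundary problem prefers to keep class-1 users in reserve, since they can fill the slots in which class 2 cannot be served. The next theorem, proved in Appendix B, gives the consequences of this conflict.

**Theorem VII.1.** *In this system the following holds as $\varepsilon\downarrow0$.*

*(i) If $\zeta=0$, then $J^*-\Gamma$ lies between two positive constant multiples of $\varepsilon\log^2(1/\varepsilon)$.*

*(ii) If $\zeta=0$, then every stationary policy $f$ that does not depend on $\varepsilon$ has $\liminf(J^f-J^*)>0$.*

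*(iii) If $\zeta>0$ is fixed and small enough, then $\liminf\big(\inf_{f\in BR}J^f-J^*\big)>0$. The infimum includes BR policies that depend on the load and on the past.*

Part (ii) applies to all the named schedulers compared in [1], namely Score-Based, Proportionally Best, Potential Improvement, Relative Best and the $c\mu$-rule. It applies with any stationary tie-breaking rule that does not depend on the load.

## VIII. Conclusion

For i.i.d. finite-state channels, we have determined the optimal average holding cost in heavy traffic up to a vanishing additive error, and we have given policies that attain it. The constant term splits into two parts that can be optimized separately. One is decided when the system is nearly empty, by a rule that ignores the holding costs. The other is decided when the system is saturated. The two-colour coupling relies on channels being redrawn in every slot, and we leave open whether the expansion extends to Markovian channels.

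## Appendix A: Proof of Theorem IV.2

The arrival law is $\bar\nu$. We discount per lost slot, so that inserting red slots does not change the discounting. Let $\tau_0<\tau_1<\dots$ be the lost slots. For $0<\alpha<1$, put
$$V(x)=\inf_f\mathbb E_x\sum_{j\ge0}\alpha^jW(X(\tau_j)).$$
Bellman's equation is
$$V(x)=\min_{v\in\mathcal V(x)}\Big\{v_0\big(W(x)+\alpha\bar P_0V(x)\big)+\sum_{k\ge1}v_k\bar P_kV(x)\Big\}.\tag{19}$$
All constants below are independent of $\alpha$.

*Step 1: Every policy loses infinitely many slots, and $V\le C_0/(1-\alpha)$.*

Let $G=e^{-\theta W}$. Consider the process that equals $G(X(t))$ for $t\le\tau_0$ and equals $1$ afterwards. It takes values in $[0,1]$. By (3), its drift at a time $t\le\tau_0$ is at least $\frac12p\theta^2(1-v_0)G$. Also $\mathbb E\sum_{t\le\tau_0}v_0\le1$. So for every policy and every initial state,
$$\mathbb E_x\sum_{t\le\tau_0}e^{-\theta W(X(t))}\le1+\frac2{p\theta^2}.\tag{20}$$
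The process $W(X(t))\mathbf 1_{\{t\le\tau_0\}}$ is a non-negative supermartingale, so its paths are bounded. Thus (20) forces $\tau_0<\infty$. By repetition, all $\tau_j$ are finite.

Under a BR policy, (1) and (20) with $\theta=\kappa/2$ give
$$\mathbb E_xW(X(\tau_0))\le\mathbb E_x\sum_{t\le\tau_0}W(X(t))\,e^{-\kappa W(X(t))}\le C_0$$
for all $x$. Restarting after each lost slot gives the bound on $V$.

*Step 2: If $|x|\ge n\ge C_0$, then $V(x)\ge m_n:=\min_{|y|=n}V(y)$.*

Use an optimal stationary policy, and recall that $|X|$ decreases by at most one per slot. Let $N$ be the number of lost slots before $|X|$ first equals $n$. If this never happens, then $N=\infty$ by Step 1. Each of these slots is charged at least $n$. Therefore
$$V(x)\ge\mathbb E\Big[(1-\alpha^N)\frac n{1-\alpha}+\alpha^Nm_n\Big]\ge m_n,$$
where we used $m_n\le C_0/(1-\alpha)$.

*Step 3: We have $|V(x)-V(0)|\le C$ for all $x$.*

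Let $x\ge y$ coordinatewise. Use the two-colour policy with $f$ optimal from $y$. Its lost slots are exactly those of $Y$, and blue slot $n$, if lost, is charged $W(Y(n))+S_n$. By independence and Lemma IV.1,
$$V(x)\le V(y)+\sum_{n\ge0}\mathbb E[S_n]\,\mathbb P(\text{slot }n\text{ of }Y\text{ is lost})\le V(y)+C.\tag{21}$$
In particular, $V(x)\le V(0)+C$.

By Step 2, $V$ attains its minimum at a state $y$ with $|y|\le n_0:=\lceil C_0\rceil$. Starting from $0$, idle until every class has at least $n_0$ users. All arrival rates are positive, so this takes a time with a geometric tail. By the Cauchy–Schwarz inequality, the total charge during this time has finite mean. Then (21) applies, and $V(0)\le V(y)+C$.

The constants in Steps 1–3 depend only on $\bar\nu$ and $(\mu_k,q_k)_{k\le K}$.

*Step 4: If $x\ge y$, then $V(x)\le V(y)+Ce^{-|y|/C}$.*

The minimum in (19) can be taken separately for each realization of the channels. Consider a choice that loses the slot with probability $\ell$. By Steps 1 and 3, its value is $V(0)+\ell W(x)+O(1)$. We have $\ell=0$ for a best user, and $\ell\ge1/C$ for every other choice. Hence the optimal policy uses BR actions whenever the workload exceeds a constant.

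For $n\le|y|/2$ we have $|Y(n)|\ge|y|/2$. So, for large $|y|$, slot $n$ of $Y$ is lost with probability at most $e^{-\kappa|y|/2}$. Split the sum in (21) at $n=|y|/2$ and apply Lemma IV.1 to both parts. This proves the claim for large $|y|$. For bounded $|y|$ it is already contained in (21).

*Step 5: There is an integer $M$ such that $V(x)\le m_n+Ce^{-n/C}$ whenever $|x|\ge(M+1)n$.*

Take $y$ with $|y|=n$ and $V(y)=m_n$. By the Chernoff bound for binomial variables, we can fix $M$ so that every class receives at least $n$ arrivals in $Mn$ slots, except with probability $Ce^{-n/C}$.

During these $Mn$ slots, serve only users that were present initially. Serve a best one if possible, and idle otherwise. At least $|x|/(M+1)$ initial users remain throughout. By (1), the expected charge during these slots is at most
$$Mn\,\big(W(x)+Mn\big)\,e^{-\kappa|x|/(M+1)}\le Ce^{-n/C}.$$
At the end we have $X(Mn)\ge y$, except with probability $Ce^{-n/C}$. Continue optimally. Step 4 bounds the remaining cost when $X(Mn)\ge y$, and Step 3 bounds it otherwise. This proves the claim.

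*Step 6: Passage to the limit.*

By Steps 1 and 3, there is a sequence $\alpha\uparrow1$ along which $(1-\alpha)V(0)\to\beta\in[0,C_0]$ and $V-V(0)$ converges pointwise to a bounded function $\hat\varphi$. Rewrite (19) as
$$V-V(0)=\min_v\big\{v_0\big(W-(1-\alpha)\bar P_0V\big)+\bar P_v(V-V(0))\big\}.$$
By bounded convergence, $(\beta,\hat\varphi)$ solves the equation in (5).

By Steps 2 and 5, the oscillation of $\hat\varphi$ on $\{|x|\ge(M+1)n\}$ is at most $Ce^{-n/C}$. So $\hat\varphi$ converges exponentially fast to a constant as $|x|\to\infty$. Subtracting this constant gives $\varphi$. $\square$

## Appendix B: Proof of Theorem VII.1

Here $W(x)=|x|$, $\gamma=1$ and $d=(1,0)$. Equation (10) is solved by $h(z)=z^2$ and $\eta=\frac12$. In every equilibrium $\mathbb E_\pi v_1=\frac12$. So (14) and (16) give
$$J(\pi)-\Gamma=\frac{\mathbb E_\pi r}{\varepsilon}+\mathbb E_\pi[X_1-v_1]+O(\varepsilon).\tag{22}$$
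Both $r$ and $X_1-v_1$ are non-negative. By Theorem VI.1, $J^*-\Gamma=O(\varepsilon\log^2(1/\varepsilon))$. In view of Lemma V.2, it remains to bound (22) from below for the relevant equilibria.

**Lemma B.1.** *There is a constant $b>0$, independent of $\zeta$, such that $\omega_k(x)\ge b$ whenever $x_k\ge1$. The function $D(x)=\Phi(x+e_2)-\Phi(x+e_1)$ is non-negative, and $D(0)\ge b/2$. If $\zeta=0$, then $D(x)\ge16^{-|x|}D(0)$.*

**Proof:** By Theorem IV.2, $g_k(x)=|x|+O(1)$ uniformly in $\zeta$. So $g_k(x)\ge1$ for $|x|\ge n_1$, where $n_1$ does not depend on $\zeta$.

Let $x_k\ge1$. In (9), choose the tagged user uniformly among the $x_k+1$ users of class $k$. It then stays with probability at least $\frac12$. Independently, $\bar A=(1,1)$ with probability $\frac14$, and in that case $X'_k\ge1$ and $|X'|>|x|$. Downward induction on $|x|$ gives $g_k(x)\ge8^{-n_1}$. Hence
$$\omega_k(x)=\mathbb E\,g_k(x-e_k+\bar A)\ge8^{-n_1}/4=:b .$$

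Next, apply a rule with zero residual in state $x+e_2$, with one class-2 user tagged. In state $x+e_1$, a class-1 user can imitate the tagged user, by means of a simulated channel and randomized idling. As for (9), we obtain
$$D(x)\ge\mathbb E[I\,D(X')].$$
In this example $F$ depends only on $|x|$, so $D(x)\to0$ at infinity. The minimum principle in the proof of Lemma IV.3 gives $D\ge0$. Evaluating (7) at $e_1$ and $e_2$ gives $D(0)=(\frac12+\frac\zeta4)\,\omega_2(e_2)\ge b/2$.

Finally, let $\zeta=0$ and $x\ne0$. With probability at least $\frac12\cdot\frac12\cdot\frac14$, the tagged user has departure probability $0$, some other user has departure probability $1$, and nobody arrives. Since the weights are positive, we then have $I=1$ and $|X'|=|x|-1$. Induction on $|x|$ gives the last claim. $\square$

For $\zeta=0$, define
$$u(x,v)=1-2^{-x_2}-v_2\in[0,1].$$
This is the probability that a class-2 user could be completed but is not. We claim that
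$$u(x,v)\le C\,16^{|x|}\,r(x,v).\tag{23}$$
If $x_2=0$, then $u=0$. If $x_1,x_2\ge1$, then
$$\omega_2(x)-\omega_1(x)=\mathbb E\,D(x-e_1-e_2+\bar A)>0,\qquad r=\omega_1v_0+(\omega_2-\omega_1)u .$$
If $x_1=0$ and $x_2\ge1$, then $r=\omega_2u$, and $\omega_2(x)\ge\mathbb E\,D(x-e_2+\bar A)$ because $g_2=g_1+D$. In the last two cases, Lemma B.1 gives (23).

*Proof of (i).* It suffices to consider equilibria with $J(\pi)\le\Gamma+\sqrt\varepsilon$. For these, (22) and (16) give $\mathbb E_\pi r\le C\varepsilon^{3/2}$ and, for small $\varepsilon$, $B\le\beta+1$.

Let $\varepsilon\le\theta\le1$, $G=e^{-\theta W}$ and $\psi=\mathbb Ee^{-\theta(|A|-1)}$. Then $1\le\psi\le1+2\theta^2$. By (13) and Jensen's inequality,
$$(\psi-1)\,\mathbb E_\pi G=\psi(1-e^{-\theta})\,\mathbb E_\pi[v_0G]\ge\tfrac12\theta\varepsilon e^{-\theta B}.$$
Hence $\mathbb E_\pi G\ge b_1\varepsilon/\theta$, where $b_1=e^{-\beta-1}/4$.

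The jumps are bounded, so the drift of $x_2G$ is at most $G\,(\frac12-v_2+C\theta+2\theta^2W)$. Moreover, $\theta(1+\theta W)G\le C\theta e^{-\theta W/2}$. Thus (13) and (15) give
$$\mathbb E_\pi[Gv_2]\le\tfrac12\mathbb E_\pi G+C\varepsilon .$$
Since $v_2+u\ge\frac34$ when $x_2\ge2$, it follows that
$$\pi(X_2\le1)\ge\tfrac14\mathbb E_\pi G-\mathbb E_\pi[Gu]-C\varepsilon .\tag{24}$$

For $M>0$, split $\mathbb E_\pi[Gu]$ at $W=M/\theta$. By (23) and (15),
$$\mathbb E_\pi[Gu]\le C\,16^{M/\theta}\varepsilon^{3/2}+Ce^{-M/2}\varepsilon/\theta .$$
Fix $M$ so that the second term is at most $b_1\varepsilon/(8\theta)$. Then choose $\theta$ so that $16^{M/\theta}=\varepsilon^{-1/2}$. For small $\varepsilon$, this $\theta$ lies in $[\varepsilon,1]$, and (24) gives
$$\pi(X_2\le1)\ge b_2\,\varepsilon\log(1/\varepsilon)$$
for a constant $b_2>0$.

By (15), there is a constant $b_3>0$ such that the event $\{W\le b_3\log(1/\varepsilon)\}$ has probability at most $\frac12b_2\varepsilon\log(1/\varepsilon)$. On the rest of $\{X_2\le1\}$ we have $X_1-v_1\ge b_3\log(1/\varepsilon)-2$. So $\mathbb E_\pi[X_1-v_1]\ge\varepsilon\log^2(1/\varepsilon)/C$, and (22) proves (i).

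*Proof of (ii).* Suppose that $J^f-\Gamma\to0$ along a sequence $\varepsilon\downarrow0$, and take the equilibria given by Lemma V.2. By (22), both $\mathbb E_\pi r/\varepsilon$ and $\mathbb E_\pi[X_1-v_1]$ tend to zero. By (16), eventually $B\le\beta+1$. Markov's inequality then gives
$$\pi(W\le2\beta+2)\ge\mathbb E_\pi[v_0;\,W\le2\beta+2]\ge\varepsilon/2 .$$
Along a subsequence, some fixed state $x^*$ therefore has $\pi(x^*)\ge\varepsilon/C$.

The actions of $f$ do not depend on $\varepsilon$, and each of the four possible batches has probability bounded away from zero. So $\pi(x)/\varepsilon$ is bounded away from zero at every fixed state $x$ reachable from $x^*$. It follows that $r=0$ at all these states.

Since the weights are positive, an action with $r=0$ in a non-empty state produces a departure with positive probability. Hence $0$ is reachable from $x^*$. Thus $r=0$ on the support of $\pi$, and by (23) also $u=0$ there. When $x_1,x_2\ge1$, this gives $x_1-v_1\ge v_2\ge\frac12$. Therefore
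$$\mathbb E_\pi[X_1-v_1]\ge\tfrac12\,\mathbb P\big(A=(1,1)\big)\to\tfrac18,$$
which is a contradiction.

*Proof of (iii).* At $x=(1,1)$, Lemma B.1 gives $\omega_2-\omega_1=\mathbb E\,D(\bar A)\ge b/8$. By Theorem IV.2, $\omega_2$ at this state is bounded uniformly in $\zeta$. So for small $\zeta>0$ we have $(1-\zeta)\omega_2-\omega_1\ge b/16$. Fix such a $\zeta$.

With probability $\frac14$, the class-2 user is in its middle channel state, and a BR policy must then serve the class-1 user. Hence every BR action at $(1,1)$ has $r\ge b/64$.

In an equilibrium with BR actions, (1) and (15) give $B\le C$. As in the proof of (ii), some state in a fixed finite set has probability at least $\varepsilon/C$. From that set, BR actions lead to $0$ and then to $(1,1)$ in a bounded number of slots, with probability at least $1/C$. So $\pi((1,1))\ge\varepsilon/C$, and (22) gives $J(\pi)-\Gamma\ge1/C-C\varepsilon$. This proves (iii). $\square$
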